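# Which Place-Field Statistics Induce Hyperbolic Population Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The widths of place fields shape the geometry of a spatial code. Wu et al. (2026) state that Gaussian fields with exponentially distributed widths induce a stimulus distance satisfying Gromov's four-point condition on most quadruples. We determine exactly which width distributions have this property. First, we show that in a $D$-dimensional environment it holds if and only if the width tail is doubling and at least of order $t^{-D}$. It then holds on all quadruples simultaneously, with a constant of optimal order $(\ln(1/\eta))^{2/D}$ at confidence $1-\eta$. Next, we show that exponential widths fail the criterion: in an environment of side $L$, the four-point excess has order $L^2/\ln^2L$, with an explicit limit law. Finally, we find the capacity of the associated Karcher-flow memory to leading order in the exponent, and show that no decoder does better.

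## 1 Introduction

Recordings from the hippocampus suggest that its spatial code has hyperbolic structure (Zhang et al., 2023). Wu et al. (2026) proposed an explanation through tuning curves. They scatter Gaussian place fields of random widths in a cube, and measure the distance between two stimuli by the negative logarithm of the inner product of the responses. Their Theorem 4.2 asserts that exponential widths make this distance statistically hyperbolic, with a constant independent of the size of the cube.

That work raises three questions: **(i)** which width distributions induce hyperbolicity, and whether exceptional quadruples must be allowed; **(ii)** what geometry the experimentally reported distributions induce; and **(iii)** how much a hyperbolic memory can store.

For **(i)**, we give a necessary and sufficient condition, for every width distribution, dimension and density of fields. Under it, the statistical conclusion strengthens to Gromov's worst-case condition. The dependence on the failure probability $\eta$, which is $1/\eta$ in the argument of Wu et al., becomes polylogarithmic, with the best possible exponent.

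For **(ii)**, we compute the asymptotic distance for all rapidly decaying tails, including the exponential and log-normal. The result shows that Theorem 4.2 of Wu et al. is false as stated, so its hypothesis has to be changed. We also give a different readout under which exponential widths are statistically hyperbolic.

For **(iii)**, we prove matching bounds on the capacity of the Karcher-flow model. The capacity grows exponentially with the pattern radius, and double-exponential growth is impossible.

**Organization.** Section 2 fixes the encoding model and Section 3 the notions of hyperbolicity. Section 4 states the characterization (Theorem 1, our main result), the limit law (Theorem 2) and the capacity (Theorem 3). Section 5 interprets them. Limitations, related works and complete proofs are in the supplementary materials.

## 2 Population Coding

**Tuning Curves.** We use the model of Wu et al. Fix $D\ge1$, a density $\rho>0$ and a probability distribution $\nu$ on $(0,\infty)$. The stimulus space is $\mathcal S=[0,L]^D$. The centers and widths $(c_i,\sigma_i)$ form a Poisson process on $\mathcal S\times(0,\infty)$ with intensity $\rho\,dc\,\nu(d\sigma)$. Neuron $i$ has tuning curve
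$$\lambda_i(x)=\exp\left(-|x-c_i|^2/2\sigma_i^2\right).$$
We write
$$F(t)=\nu([t,\infty)),\qquad q(r)=\max\{t:F(t)\ge r^{-D}\}\quad(r>1).$$
Thus $\nu((q(r),\infty))\le r^{-D}\le F(q(r))$.

**Stimulus Distance.** Let $d(x,y)=-\ln K(x,y)$, where
$$K(x,y)=\sum_i\lambda_i(x)\lambda_i(y)=\sum_i\exp\left(-\frac{\frac14|x-y|^2+|\frac{x+y}2-c_i|^2}{\sigma_i^2}\right).\tag{2.1}$$
A common peak rate only adds a constant to $d$, and constants cancel in the four-point condition.

## 3 Preliminary on Hyperbolicity

Four points determine the three pair sums
$$d(x,y)+d(z,w),\qquad d(x,z)+d(y,w),\qquad d(x,w)+d(y,z).$$
Their *four-point excess* is the largest sum minus the second largest. A space is $\delta$-hyperbolic if the excess never exceeds $2\delta$ (Gromov, 1987).

Let $U_1,\dots,U_4$ be independent uniform points of $[0,1]^D$, independent of the population. Let $\Delta_L$ be the excess of $LU_1,\dots,LU_4$, and let $\Delta_L^*$ be the supremum of the excess over $\mathcal S^4$. Both are set to $\infty$ if there are no neurons.

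**Definition.** The code is *statistically hyperbolic* if for every $\eta\in(0,1)$ there is $\delta<\infty$ such that $\Pr[\Delta_L>2\delta]<\eta$ for all large $L$. It is *uniformly hyperbolic* if the same holds for $\Delta_L^*$.

The first notion is the conclusion of Theorem 4.2 of Wu et al. As in their proof, the probability includes the randomness of the population.

## 4 Hyperbolicity of Neural Population Codes

### 4.1 Geometry under General Widths

For $\sigma\sim\nu$, define the profile
$$G(r)=\mathbb E\left[\min(\sigma,L)^D\,\mathbf 1\{\sigma\ge r\}\right].$$

**Theorem 1.** *For every $D$, $\rho$ and $\nu$, the following are equivalent.*

*(a) The code is statistically hyperbolic.*

*(b) The code is uniformly hyperbolic.*

*(c) The width tail satisfies*
$$\liminf_{t\to\infty}t^DF(t)>0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{F(t)}{F(2t)}<\infty.$$

*If these hold, there is $C=C(D,\rho,\nu)$ with the following property. Let $\eta\in(0,1)$, $\ell=\ln(e/\eta)$ and $L\ge C\ell^{1/D}$. With probability greater than $1-\eta$,*
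$$\sup_{x,y\in\mathcal S}\big|d(x,y)+\ln G(|x-y|)\big|\le C\ell^{2/D}\qquad\text{and}\qquad\Delta_L^*\le C\ell^{2/D}.\tag{4.1}$$
*For $F(t)=\min(1,t^{-D})$, the order $\ell^{2/D}$ cannot be reduced as $\eta\to0$, even for $\Delta_L$.*

*Proof Sketch.* Under (c), the kernel concentrates well enough for a union bound over all dyadic cubes, and the resulting profile is nearly ultrametric. Conversely, suppose the kernel at some distance is carried by fields much narrower than that distance. The four-point condition then forces $d$ to grow linearly along a line, and we find scales at which this is impossible. The full proof is in Appendix E.1.

**Remark.** A power law $F(t)=\min(1,t^{-a})$, $a>0$, qualifies exactly when $a\le D$. For $a<D$, we have $G\asymp L^{D-a}$, so $d$ is constant up to a bounded error. For $a=D$,
$$d(x,y)=-\ln\left(1+D\ln\frac{L}{|x-y|}\right)+O(1),\qquad 1\le|x-y|\le L,$$
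so the range of $d$ is unbounded while the excess stays bounded. The intensity at this threshold is proportional to $dc\,d\sigma/\sigma^{D+1}$ on $\sigma\ge1$. This is the volume form of the upper half-space model of $\mathbb H^{D+1}$.

**Remark.** Neither condition in (c) implies the other. Power laws with $a>D$ satisfy only the second. If the widths for $a=D$ are rounded up to the next number of the form $2^{j^2}$, only the first survives. Enlarging fields can therefore destroy hyperbolicity.

### 4.2 Geometry under Exponential Widths

Call $\nu$ *rapidly decaying* if it has bounded support, or if $F(\theta t)/F(t)\to0$ as $t\to\infty$ for every $\theta>1$. Exponential, log-normal and half-normal distributions are examples.

Let $W$ be the four-point excess of $U_1,\dots,U_4$ for the squared Euclidean distance. The differences of its pair sums have the form $2\langle U_1-U_4,U_3-U_2\rangle$, so $W>0$ almost surely.

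**Theorem 2.** *If $\nu$ is rapidly decaying, then $q(L)=L^{o(1)}$ and, in probability as $L\to\infty$,*
$$\frac{4q(L)^2}{L^2}\,d(LU_1,LU_2)\to|U_1-U_2|^2,\qquad\frac{4q(L)^2}{L^2}\,\Delta_L\to W.$$
*For exponential widths of mean $\beta$, $q(L)=\beta D\ln L$. In that case $\Pr[\Delta_L>2\delta_L]\to1$ whenever $\delta_L=o(L^2/\ln^2L)$.*

The proof is in Appendix E.2.

**Remark.** This contradicts Theorem 4.2 of Wu et al., even if its $\delta$ is only required to be $o(L)$. Their argument conditions on the event that some width is at least $cL$, and leaves the complement in the failure probability. The event has probability at most $\rho L^De^{-cL/\beta}$, which tends to zero.

Wu et al. also allow distances $-\phi(K)$ with other increasing functions $\phi$. The choice matters.

**Corollary.** *If $\nu$ is rapidly decaying, the distance $\ln\ln(e+1/K)$ is statistically hyperbolic, and any $\delta>\ln2$ works for every $\eta$.*

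*Proof.* By Theorem 2, on the sampled pairs this distance is $2\ln(|x-y|/2q(L))+o(1)$ in probability. Ptolemy's inequality bounds the largest product of opposite Euclidean distances by twice the second largest. The excess is therefore at most $2\ln2+o(1)$. ∎

### 4.3 Pattern Completion

Let $\mathbb H^m_\kappa$ be the hyperboloid model of dimension $m$ and curvature $\kappa=-\alpha^2$. It has origin $\mathbf o$, Lorentz product $\langle\cdot,\cdot\rangle_{\mathcal L}$ and distance $d_g$. The stored patterns are $\boldsymbol\xi_\mu=\mathrm{Exp}_{\mathbf o}(x_\mu)$, with $|x_\mu|\le r$ and $\mu\in[M]$. The Karcher-flow update of Wu et al. is
$$H(\mathbf v)=\mathrm{Exp}_{\mathbf v}\Big(\sum_\mu w_\mu\,\mathrm{Exp}_{\mathbf v}^{-1}(\boldsymbol\xi_\mu)\Big),\qquad w_\mu=\frac{e^{\langle\mathbf v,\boldsymbol\xi_\mu\rangle_{\mathcal L}}}{\sum_{\mu'}e^{\langle\mathbf v,\boldsymbol\xi_{\mu'}\rangle_{\mathcal L}}}.$$
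As in their capacity proof, the query is $\mathbf v=\mathrm{Exp}_{\mathbf o}(x_\mu+\tau z)$, with $\mu$ uniform and $z\sim\mathcal N(0,I_m)$. Recall succeeds if the output is within $\varepsilon$ of $\boldsymbol\xi_\mu$. We call the patterns *distinguishable* if their mutual distances exceed $2\varepsilon$. Without such a requirement, copies of one pattern would give infinite capacity.

**Theorem 3.** *Fix $\alpha,\varepsilon>0$. Let $m\to\infty$ with $r/\ln m\to\infty$ and $R:=r/(\tau\sqrt m)\to\infty$. Put*
$$\mathcal C=m\min(\alpha r,\ln R).$$

*(a) There are distinguishable patterns with $\ln M\ge(1-o(1))\mathcal C$ that one update of $H$ recalls with probability tending to one.*

*(b) If any decoder recalls distinguishable patterns with probability bounded away from zero, then $\ln M\le(1+o(1))\mathcal C$.*

The proof is in Appendix E.3.

**Remark.** Assumption (A1) of Wu et al., in the form used in their proof, says that $|x_\mu-x_{\mu'}|^2\ge\gamma m$. For large $m$ it implies distinguishability and $r\ge\sqrt{\gamma m}/2$. Hence, for patterns of a common norm $r$, no family satisfying it has the size $\ln M\asymp me^{2\alpha r}/r^2$ in their Theorem 4.8. At their noise level $\tau=O(re^{-\alpha r})$, Theorem 3 gives the capacity $\ln M=(1+o(1))\alpha mr$.

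## 5 Discussion

**Hyperbolic Structure in Population Codes.** For the logarithmic distance, hyperbolicity requires fields comparable in size to the environment, and a width tail with no abrupt drops. An exponential law for the *logarithm* of the width, with rate at most $D$, meets both requirements. Testing random quadruples is enough in this model, because the statistical and worst-case notions coincide.

**Hyperbolic Associative Memory.** A Euclidean ball of radius $r$ holds at most $(1+r/\varepsilon)^m$ distinguishable patterns. At low noise, negative curvature thus replaces $\ln r$ by $\alpha r$ in the exponent, and one Karcher step attains the whole gain.

**Future Directions.** It is natural to ask how the criterion changes for multi-field neurons, or when peak rates depend on the width.

# Supplementary Materials

## A Limitations

We assume single Gaussian fields with equal peak rates, and keep $\rho$ and $\nu$ fixed as $L$ grows. The negative results are asymptotic and do not contradict measurements in a fixed environment. Theorem 1 gives a nearly ultrametric distance, not an approximation to the metric of $\mathbb H^m_\kappa$. Theorem 3(a) uses designed patterns.

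## B Table of Notations

| Symbol | Description |
|---|---|
| $F,\ q$ | Tail and upper quantile of the widths |
| $K,\ d,\ G$ | Kernel, stimulus distance and profile |
| $\Delta_L,\ \Delta_L^*$ | Sampled and worst-case four-point excess |
| $g,\ u,\ A,\ Z$ | Auxiliary functions of Appendix D |
| $m,\ M,\ \tau$ | Memory dimension, number of patterns and noise level |

## C Related Works

**Hyperbolicity.** The model, the statistical definition and the first-moment use of (2.1) come from Wu et al. (2026). The closest geometric result is due to Dragomir and Nicas (2017). They show that an unbounded, approximately nondecreasing metric transform makes the half-line hyperbolic exactly when it is nearly linear or logarithm-like. Step 4 of Appendix E.1 is their observation that logarithm-like transforms are hyperbolic. It extends Gromov's example $\ln(1+d)$, which also underlies our corollary. Their characterization does not apply to our distance, which is random, depends on $L$, and is neither radial nor a metric. Average notions of hyperbolicity are studied by Chatterjee and Sloman (2019), Gilbert and Yim (2024) and Yim (2026).

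**Random Coverings and Heavy Tails.** The tail $t^{-D}$ is the familiar scale-invariant case for Poisson random balls (Biermé and Estrade, 2012). The doubling condition is known as dominated variation. Our choice of scales in Proposition 6 is the classical device of Pólya peaks. For both, see Bingham et al. (1987).

**Associative Memory Models.** Ramsauer et al. (2020) obtain exponential capacity from separated patterns on a sphere. Balasubramanian and Shi (2026) prove packing and random-pattern bounds for a different, compactly supported memory on manifolds. Theorem 3 combines classical spherical-code and volume arguments (Shannon, 1959) with the decoder estimate of Wu et al.

## D Technical Tools

We use three standard facts.

- For $x\in\mathcal S$, $\mathrm{vol}(B(x,a)\cap\mathcal S)\ge v_D\min(a,L)^D$, where $v_D=(2\sqrt D)^{-D}$.
- A Poisson variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
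- If $0\le f\le1$ and $Y=\sum_if(c_i,\sigma_i)$, then $\mathbb Ee^Y\le e^{2\mathbb EY}$. This follows from the Laplace functional of the Poisson process.

For $r>0$, define
$$g(r)=\min_{u>0}\left\{-\ln F(u)+\frac{r^2}{4u^2}\right\},\qquad Z(r)=\sum_ie^{-r^2/4\sigma_i^2}.$$
The minimum exists because the expression is lower semicontinuous and tends to infinity at both ends. Choose a minimizer $u(r)$ and set $A(r)=r^2/4u(r)^2$. Then $A(r)\le g(r)$ and $F(u(r))=e^{A(r)-g(r)}$.

Using $u(r)$ as a competitor at any $r'>0$ gives
$$g(r')\le g(r)+\left(r'^2/r^2-1\right)A(r).\tag{D.1}$$
The function $g$ is increasing and is concave in $r^2$, so it is locally Lipschitz. By (D.1), $A(r)/r^2$ is nonincreasing, and $g'(r)=2A(r)/r$ almost everywhere.

By (2.1), $K(x,y)\le Z(r)$ whenever $|x-y|\ge r$. If in addition all widths are at most $t$, then
$$K(x,y)\le Z(r)\exp\left(-\frac{|x-y|^2-r^2}{4t^2}\right).\tag{D.2}$$

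**Lemma 4 (Kernel bounds).**

*(a) If $r'>r$, then $\mathbb EZ(r')\le\rho L^De^{-g(r)}/(1-r^2/r'^2)$.*

*(b) Let $x,y\in\mathcal S$, $0<a\le L$ and $|x-y|+2a\le r$. Put $\mu=v_D\rho a^De^{A(r)-g(r)}$. With probability at least $1-e^{-\mu/8}$,*
$$K(x,y)\ge\tfrac12v_D\rho a^De^{-g(r)}.$$

*Proof.* For (a), the definition of $g$ gives $F(u)\le e^{-g(r)+r^2/4u^2}$ for all $u$. Hence
$$\mathbb Ee^{-r'^2/4\sigma^2}=\int_0^\infty e^{-s}F\left(\frac{r'}{2\sqrt s}\right)ds\le e^{-g(r)}\int_0^\infty e^{-s(1-r^2/r'^2)}\,ds.$$
Multiply by the expected number $\rho L^D$ of fields.

For (b), count the fields of width at least $u(r)$ centered within $a$ of $(x+y)/2$. The count is Poisson with mean at least $\mu$, and each such field contributes at least $e^{-A(r)}$ to (2.1). ∎

**Lemma 5 (Quadratic regime).** *Let $0<\epsilon<1$ and $t>0$. Suppose that:*

*(Q1) all widths are at most $t$;*

*(Q2) every point of $\mathcal S$ is within $\epsilon L$ of the center of a field of width at least $t/(1+\epsilon)$;*

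*(Q3) $Z(2\epsilon L)\le\exp(\epsilon L^2/t^2)$.*

*Then $\big|4t^2d(x,y)-|x-y|^2\big|\le19D\epsilon L^2$ whenever $|x-y|\ge2\epsilon L$.*

*Proof.* Applying (Q2) at the midpoint gives
$$4t^2d(x,y)\le(1+\epsilon)^2\left(|x-y|^2+4\epsilon^2L^2\right)\le|x-y|^2+(3D+16)\epsilon L^2.$$
By (D.2) and (Q3), $4t^2d(x,y)\ge|x-y|^2-8\epsilon L^2$. ∎

Fix $\epsilon_0\in(0,1)$ so small that, with probability at least $1/2$, we have $W\ge77D\epsilon_0$ and all six distances $|U_i-U_j|$ are at least $2\epsilon_0$. Changing each distance by at most $s$ changes the excess by at most $4s$. So for any population satisfying (Q1)–(Q3) with $\epsilon=\epsilon_0$,
$$\Pr\nolimits_U\left[\Delta_L\ge\epsilon_0L^2/4t^2\right]\ge\tfrac12.\tag{D.3}$$

Partition $\mathcal S$ into a fixed number of congruent cubes of diameter at most $\epsilon_0L$. Let $\mathcal N_t$ be the event that each cube contains the center of a field with width in $[t/(1+\epsilon_0),t)$. This event implies (Q2) and is independent of the fields of width at least $t$. The cubes are occupied independently, so there is $p_0=p_0(D,\rho)>0$ such that
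$$L^D\,\nu\big([t/(1+\epsilon_0),t)\big)\ge\epsilon_0\quad\Longrightarrow\quad\Pr[\mathcal N_t]\ge p_0.\tag{D.4}$$

## E Proofs of the Main Results

### E.1 Proof of Theorem 1

Clearly (b) implies (a). We prove that (c) implies (4.1), and hence (b). We then prove that (a) implies (c), and finally the optimality claim.

#### E.1.1 Sufficiency

Assume (c). There are $c_0>0$ and $C_0\ge1$ with $F(t)\ge c_0t^{-D}$ for $t\ge1$, and $F(t)\le C_0F(2t)$ for all $t>0$. Constants below depend only on $D,\rho,\nu$.

**Step 1: dyadic scales.** For $1\le b\le L$, put
$$G_b(r)=\mathbb E\left[\min(b\sigma,L)^D\mathbf 1\{b\sigma\ge r\}\right]=\int_0^LDt^{D-1}F\left(\frac{\max(t,r)}b\right)dt.$$
The integral shows that $G_b$ is nonincreasing and that
$$G_b\ge G_1=G,\qquad G_b(r)\le C_0G_b(2r),\qquad G_b(2b)\ge F(2)\,G_b(0).\tag{E.1}$$
Let $r_j=2^{-j}L$, and let $J_b$ be the largest $j$ with $r_j\ge b$. For $0\le j\le J_b$,
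$$G_b(r_j)\ge c_0b^D\left(1+D\ln(L/r_j)\right)\ge\tfrac12c_0b^D(j+1).\tag{E.2}$$

The *$b$-level* of a pair $x,y$ is the least $j\in\{0,\dots,J_b\}$ with $r_j\le|x-y|$, or $J_b$ if there is none. At this level $|x-y|\le2\sqrt D\,r_j$, and either $r_j\le|x-y|$ or $r_j<2b$. So (E.1) gives
$$F(2)\,G_b(|x-y|)\le G_b(r_j)\le C\,G_b(|x-y|).\tag{E.3}$$

There are $2^{jD}$ dyadic cubes of side $r_j$. In each of the next two steps, we allow such a cube the failure probability $\pi_j=e^{-(D+2)\ell(j+1)}$. The total in each step is at most
$$\sum_{j\ge0}2^{jD}\pi_j\le\sum_{j\ge0}e^{-2\ell(j+1)}\le e^{-\ell}=\eta/e.$$

**Step 2: upper bound on $K$.** For a dyadic cube $Q$ of side $r=r_j$, with $j\le J_1$, put
$$Y_Q=\sum_i\chi_j(\sigma_i)\exp\left(-\mathrm{dist}(c_i,Q)^2/4\sigma_i^2\right).$$
Here $\chi_j(\sigma)=e^{-r^2/8\sigma^2}$ for $j<J_1$, and $\chi_{J_1}=1$.

If $x\in Q$, then $\lambda_i(x)\lambda_i(y)$ is at most both $e^{-\mathrm{dist}(c_i,Q)^2/2\sigma_i^2}$ and $e^{-|x-y|^2/4\sigma_i^2}$. Taking the geometric mean shows that $K(x,y)\le Y_Q$ when the pair has $1$-level $j$.

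Integrating one coordinate at a time gives
$$\int_{\mathcal S}e^{-\mathrm{dist}(c,Q)^2/4\sigma^2}dc\le\min(L,r+4\sigma)^D.$$
Therefore
$$\mathbb EY_Q\le5^D\rho\left(G(r)+r^D\,\mathbb E[\chi_j(\sigma)\mathbf 1\{\sigma<r\}]\right).$$
For $j<J_1$, the last expectation is at most
$$\sum_{p\ge0}e^{-4^p/8}F(2^{-p-1}r)\le F(r)\sum_{p\ge0}e^{-4^p/8}C_0^{p+1}.$$
For $j=J_1$, it is at most $1\le F(r)/F(2)$. Since $r^DF(r)\le G(r)$, in both cases $\mathbb EY_Q\le CG(r_j)$.

The exponential moment bound and (E.2) now give, for a large constant $C'$,
$$\Pr[Y_Q>C'\ell G(r_j)]\le e^{-(C'-2C)\ell G(r_j)}\le\pi_j.$$
By (E.3), outside an event of probability $\eta/e$, all pairs satisfy $K(x,y)\le C\ell\,G(|x-y|)$.

**Step 3: lower bound on $K$.** Take $b=C_1\ell^{1/D}\le L$, with $C_1\ge1$. For a dyadic cube $Q$ of side $r_j$, with $j\le J_b$, let $X_Q$ count the fields for which $b\sigma_i\ge r_j$ and $c_i$ is within $b\sigma_i$ of the center of $Q$. This count is Poisson. By (E.2), if $C_1$ is large,
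$$\mathbb EX_Q\ge v_D\rho\,G_b(r_j)\ge8(D+2)\ell(j+1).$$
Thus $X_Q\ge\frac12v_D\rho\,G_b(r_j)$ except with probability $\pi_j$.

Suppose $x\in Q$ and the pair $x,y$ has $b$-level $j$. Both points lie within $4\sqrt D\,b\sigma_i$ of the center of each counted field. So each counted field contributes at least $e^{-16Db^2}$ to $K(x,y)$. By (E.1) and (E.3), outside an event of probability $\eta/e$, all pairs satisfy
$$K(x,y)\ge c\,e^{-16Db^2}G(|x-y|).$$
Since $b^2$ and $\ln\ell$ are both $O(\ell^{2/D})$, Steps 2 and 3 prove the first bound in (4.1).

**Step 4: the four-point condition.** Write $f(xy)=-\ln G(|x-y|)$. Take four points, and suppose $f(xz)+f(yw)$ is the largest pair sum. By symmetry, assume $|x-y|$ is the smallest of the other four Euclidean distances. Then $|x-z|\le2|y-z|$ and $|y-w|\le2|x-w|$. By (E.1),
$$f(xz)+f(yw)\le f(yz)+f(xw)+2\ln C_0.$$
So the excess for $f$ is at most $2\ln C_0$. The first bound in (4.1) now implies the second, after enlarging $C$. ∎

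#### E.1.2 Necessity

For $B\ge0$, let
$$\mathcal R_B=\{r\ge1:g(r)\le D\ln r+B\}.$$

**Proposition 6.** *If the code is statistically hyperbolic, then $A$ is bounded on each $\mathcal R_B$.*

*Proof.* Suppose $p_n\in\mathcal R_B$ and $A(p_n)\to\infty$.

**Step 1: choice of scales.** On $\mathcal R_B$ we have $A(r)\le D\ln r+B$. So $A(r)e^{-|\ln(r/p_n)|/2}$ is bounded there. Choose $r_n\in\mathcal R_B$ where it is at least half its supremum, and write $A_n=A(r_n)$. Then $A_n\ge A(p_n)/2\to\infty$, and hence $r_n\to\infty$. The triangle inequality gives
$$A(r)\le2A_ne^{|\ln(r/r_n)|/2}\qquad(r\in\mathcal R_B).\tag{E.4}$$

Let $I_n=[r_n/4,3r_n/4]$. By (D.1), $g\le g(r_n)-7A_n/16$ on $I_n$, so $I_n\subset\mathcal R_B$ for large $n$. By (E.4) and the monotonicity of $A(r)/r^2$,
$$A_n/16\le A(r)\le4A_n\qquad(r\in I_n).$$
In particular, $g$ is $(32A_n/r_n)$-Lipschitz on $I_n$. Put $h=r_n/3$ and $b_n=g(2h)-g(h)$. The Lipschitz bound, the inequality $g'(r)\ge2rA_n/r_n^2$ for almost every $r\le r_n$, and (D.1) yield
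$$A_n/3\le b_n\le11A_n,\qquad 0\le g(r_n)-g(h)\le32A_n.\tag{E.5}$$

**Step 2: hyperbolicity forces linear growth.** Fix an integer $k\ge8$, and then $\epsilon\in(0,1/50]$ small in terms of $k$. Take $L=kr_n$ and sample independent uniform stimuli $s_0,\dots,s_k$. Condition on the event
$$|s_j-(jh,0,\dots,0)|\le\epsilon r_n\qquad(0\le j\le k).$$
This event is independent of the population, and its probability is positive and does not depend on $n$. All probabilities in the rest of the proof are conditional on it.

Since $A_n\to\infty$, statistical hyperbolicity implies that, with probability tending to one, every quadruple of these stimuli has excess at most $\epsilon A_n$.

Put $e_{ij}=d(s_i,s_j)+D\ln r_n$. First let $p=j-i\in\{1,2\}$, so that $|s_i-s_j|$ is within $2\epsilon r_n$ of $ph$. Each of the following holds with probability tending to one.

- We have $e_{ij}\ge g(ph-3\epsilon r_n)-\epsilon A_n$. This follows from Markov's inequality and Lemma 4(a), with $r=ph-3\epsilon r_n$ and $r'=ph-2\epsilon r_n$.
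- We have $e_{ij}\le g(ph+4\epsilon r_n)+O(1)$. This follows from Lemma 4(b), with $a=\epsilon r_n$ and $r=ph+4\epsilon r_n$. Here $\mu\ge v_D\rho\epsilon^De^{A_n/16-B}\to\infty$, because $r\in I_n\subset\mathcal R_B$.

By the Lipschitz bound,
$$|e_{ij}-g(h)-(p-1)b_n|\le T_p\,\epsilon A_n\tag{E.6}$$
for $p=1,2$, with $T_1=T_2=130$.

We extend (E.6) by induction to $3\le p=j-i\le k$, with $T_p=2T_{p-1}+T_{p-2}+1$. The quadruple $s_i,s_{i+1},s_{j-1},s_j$ has the shifted pair sums
$$P_1=e_{i,i+1}+e_{j-1,j},\qquad P_2=e_{i,j-1}+e_{i+1,j},\qquad P_3=e_{ij}+e_{i+1,j-1}.$$
By the induction hypothesis and (E.5), for small $\epsilon$,
$$P_2-P_1\ge2b_n-2(T_1+T_{p-1})\epsilon A_n>\epsilon A_n.$$
The excess is at most $\epsilon A_n$, so $|P_3-P_2|\le\epsilon A_n$. Solving for $e_{ij}$ gives (E.6).

Requiring also $T_k\epsilon\le1$, we conclude from (E.5) that, with probability tending to one,
$$\frac k3-34\le E_n:=\frac{e_{0k}-g(r_n)}{A_n}\le11k.\tag{E.7}$$

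**Step 3: linear growth is impossible.** Let $q_n=q(r_n)$ and $V_n=(D\ln r_n-g(r_n))/A_n$. After passing to a subsequence, chosen before $k$, one of the following three cases holds. In each case we contradict (E.7), for large $k$, on an event whose probability is bounded below as $n\to\infty$.

*Case 1: $r_n^2/4q_n^2\ge\theta A_n$ for some fixed $\theta>0$.* With probability at least $e^{-\rho k^D}$, all widths are at most $q_n$. By Lemma 4(a), $Z(2r_n)\le r_n^De^{A_n-g(r_n)}$ with probability tending to one. Since $|s_0-s_k|\ge kr_n/4\ge2r_n$, inequality (D.2) gives
$$E_n\ge(k^2/16-4)\theta-1.$$
This exceeds $11k$ for large $k$.

*Case 2: $r_n^2/q_n^2=o(A_n)$ and $V_n\le V$ for some fixed $V$.* With probability at least $1-e^{-\rho}$, some field has width at least $q_n$. That field alone gives $d(s_0,s_k)\le DL^2/q_n^2=o(A_n)$. Thus $E_n\le V+o(1)$, which is below $k/3-34$ for large $k$.

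*Case 3: $V_n\to\infty$.* By (D.1), $g(kr_n)\le g(r_n)+k^2A_n\le D\ln r_n$ for large $n$. So $[r_n,kr_n]\subset\mathcal R_B$, and (E.4) gives
$$g(kr_n)-g(r_n)=\int_{r_n}^{kr_n}\frac{2A(r)}r\,dr\le8\sqrt k\,A_n.$$
Apply Lemma 4(b) to $s_0,s_k$ with $a=r_n$ and $r=kr_n$. Here $\mu\ge v_D\rho$. So $E_n\le8\sqrt k+o(1)$ with probability at least $1-e^{-v_D\rho/8}$. This too is below $k/3-34$ for large $k$. ∎

We now assume (a) and derive the two conditions in (c).

**The lower bound on the tail.** Suppose $\liminf t^DF(t)=0$. We claim that there are $t_n$ and $L_n\to\infty$ with
$$L_n/t_n\to\infty,\qquad L_n^DF(t_n)\le1,\qquad L_n^D\,\nu\big([t_n/(1+\epsilon_0),t_n)\big)\ge\epsilon_0.\tag{E.8}$$

If the support of $\nu$ has a finite maximum $t^*$, take $t_n=(1+\epsilon_0/2)t^*$ and $L_n=n$, for large $n$.

Otherwise, consider $t^DF(t)$ on the grid $t=(1+\epsilon_0)^j$, $j\ge0$. It is positive, and by monotonicity of $F$ its lower limit along the grid is still zero. Let $t_n$ run through its strict record minima with $j\ge1$, and put $L_n=F(t_n)^{-1/D}$. Then $t_n^DF(t_n)\to0$ and $F(t_n/(1+\epsilon_0))\ge(1+\epsilon_0)^DF(t_n)$. This gives (E.8).

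If $r=\epsilon_0L_n$ lies in $\mathcal R_0$, then $F(u(r))\ge e^{-g(r)}\ge r^{-D}>F(t_n)$. Hence $u(r)<t_n$, and $A(r)\ge\epsilon_0^2L_n^2/4t_n^2$. By Proposition 6, this happens for only finitely many $n$.

So $e^{-g(\epsilon_0L_n)}\le(\epsilon_0L_n)^{-D}$ for large $n$. In the environment of side $L_n$, Lemma 4(a) gives $\mathbb EZ(2\epsilon_0L_n)\le\frac43\rho\epsilon_0^{-D}$. Thus (Q3), with $t=t_n$ and $\epsilon=\epsilon_0$, holds with probability tending to one. By (E.8) and (D.4), (Q1) and (Q2) hold together with probability at least $p_0e^{-\rho}$. Now (D.3) gives
$$\liminf_n\Pr\left[\Delta_{L_n}\ge\epsilon_0L_n^2/4t_n^2\right]\ge\tfrac12p_0e^{-\rho}.$$
This contradicts (a). Hence $\liminf t^DF(t)>0$.

**The doubling condition.** We now know that $g(r)\le-\ln F(r)+1/4\le D\ln r+B$ for all $r\ge1$ and some $B$. By Proposition 6, $A$ is bounded on $[1,\infty)$. That is, $u(r)\ge cr$ for some $c>0$. Using $cr/2$ as a competitor in the definition of $g(r)$, we obtain
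$$F(cr)\ge F(u(r))\ge e^{-g(r)}\ge e^{-1/c^2}F(cr/2)\qquad(r\ge1).$$
This is the second condition in (c). ∎

#### E.1.3 Optimality

Let $F(t)=\min(1,t^{-D})$. Then $e^{-g(r)}\le\sup_uu^{-D}e^{-r^2/4u^2}\le Cr^{-D}$. By Lemma 4(a), $\mathbb EZ(2\epsilon_0L)\le C$.

Take $\zeta\in(0,1)$, $L\ge2/\zeta$ and $t=\zeta L$. Condition on the absence of fields of width at least $t$, which has probability $\exp(-\rho\zeta^{-D})$. This conditioning only lowers the mean of $Z$. So (Q3) fails with conditional probability at most $Ce^{-\epsilon_0/\zeta^2}$, which is below $p_0/2$ for small $\zeta$. By (D.4), $\mathcal N_t$ has conditional probability at least $p_0$. Hence (D.3) gives
$$\Pr\left[\Delta_L\ge\epsilon_0/4\zeta^2\right]\ge\tfrac14p_0\exp(-\rho\zeta^{-D}).$$
For small $\eta$, choose $\zeta$ so that the right side equals $\eta$. Any $\delta$ valid at confidence $1-\eta$ for all large $L$ then satisfies $2\delta\ge\epsilon_0/4\zeta^2\ge c\,\ell^{2/D}$. ∎

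### E.2 Proof of Theorem 2

A rapidly decaying tail is $O(t^{-p})$ for every $p$. Since $F(q(L))\ge L^{-D}$ and $q$ is nondecreasing, $q:=q(L)=L^{o(1)}$.

Fix $\epsilon\in(0,1)$ and put $\theta=\sqrt{1+\epsilon}$. If the support is unbounded, then $q\to\infty$ and
$$L^DF(\theta q)\le\frac{F(\theta q)}{F(\sqrt\theta\,q)}\to0,\qquad L^DF(q/\theta)\ge\frac{F(q/\theta)}{F(q)}\to\infty.$$
If the support is bounded, $q$ tends to its maximum, and again $L^DF(\theta q)\to0$ and $L^DF(q/\theta)\to\infty$.

Take $t=\theta q$, so that $t/(1+\epsilon)=q/\theta$. The hypotheses of Lemma 5 then hold with probability tending to one. The first limit gives (Q1). The second gives (Q2), using a fixed partition into cubes of diameter at most $\epsilon L$. For (Q3), $Z$ is at most the number of fields, whose mean $\rho L^D$ is $o(\exp(\epsilon L^2/t^2))$.

Thus, with probability tending to one, every sampled pair with $|U_i-U_j|\ge2\epsilon$ satisfies
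$$\left|(1+\epsilon)\frac{4q^2}{L^2}d(LU_i,LU_j)-|U_i-U_j|^2\right|\le19D\epsilon.$$
Letting $\epsilon\to0$ proves the first limit of the theorem. The second follows because the excess is continuous and positively homogeneous in the six distances. For exponential widths, $e^{-q/\beta}=L^{-D}$ gives $q=\beta D\ln L$. The last claim follows from $W>0$ almost surely. ∎

### E.3 Proof of Theorem 3

The event $|z|\le2\sqrt m$ has probability tending to one. On it, $y=x_\mu+\tau z$ satisfies $|y-x_\mu|\le2r/R$.

**Achievability.** Put
$$\theta=\max\left\{16/R,\ mr\,e^{-\alpha r(1-1/R)}\right\}.$$
Then $\theta\to0$ and $m\ln(1/\theta)=(1-o(1))\mathcal C$. Let $\{\omega_\mu\}$ be a maximal $\theta$-separated set of unit vectors, and set $x_\mu=r\omega_\mu$. The balls $B(\omega_\mu,2\theta)$ cover the shell $1-\theta\le|x|\le1$, and the open balls $B(\omega_\mu,\theta/2)$ are disjoint. Comparing volumes gives
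$$\theta(2\theta)^{-m}\le M\le(3/\theta)^m.$$
So $\ln M=(1+o(1))\mathcal C=O(mr)$. The patterns are distinguishable for large $m$, because
$$\cosh\big(\alpha d_g(\boldsymbol\xi_\mu,\boldsymbol\xi_{\mu'})\big)\ge\tfrac12\theta^2\sinh^2(\alpha r)\to\infty.$$

On the event above, the direction $\hat y=y/|y|$ is within $4/R\le\theta/4$ of $\omega_\mu$. It is therefore at least $3\theta/4$ from every other $\omega_{\mu'}$, which gives $\langle\hat y,\omega_\mu-\omega_{\mu'}\rangle\ge\theta^2/4$. Since $|y|\ge r(1-2/R)$,
$$\langle\mathbf v,\boldsymbol\xi_\mu-\boldsymbol\xi_{\mu'}\rangle_{\mathcal L}\ge\frac{\theta^2}{4\alpha^2}\sinh(\alpha|y|)\sinh(\alpha r)\ge cm^2r^2.$$
The incorrect patterns thus have total weight at most $Me^{-cm^2r^2}$.

Every vector $\mathrm{Exp}_{\mathbf v}^{-1}(\boldsymbol\xi_{\mu'})$ has norm at most $3r$. On the ball of that radius, $\mathrm{Exp}_{\mathbf v}$ is Lipschitz with constant $\sinh(3\alpha r)/(3\alpha r)\le e^{3\alpha r}$. Hence
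$$d_g(H(\mathbf v),\boldsymbol\xi_\mu)\le6r\,e^{3\alpha r}Me^{-cm^2r^2}\to0.$$

**Converse.** The hyperbolic $\varepsilon$-balls about distinguishable patterns are disjoint and lie in a ball of radius $r+\varepsilon$. Therefore
$$M\le\frac{\int_0^{r+\varepsilon}\sinh^{m-1}(\alpha s)\,ds}{\int_0^\varepsilon\sinh^{m-1}(\alpha s)\,ds}\le\frac{(r+\varepsilon)e^{\alpha(m-1)(r+\varepsilon)}}{(\varepsilon/2)(\alpha\varepsilon/2)^{m-1}}.$$
This gives $\ln M\le(1+o(1))\alpha mr$.

For any decoder, the sets of $y\in\mathbb R^m$ decoded to within $\varepsilon$ of the different patterns are disjoint. Given $\mu$, the density of $y$ is at most $(2\pi\tau^2)^{-m/2}$. Also $|y|\le r+2\tau\sqrt m$ with probability tending to one. The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$. Summing over the disjoint sets bounds the recall probability by
$$o(1)+M^{-1}\big(\sqrt e\,(R+2)\big)^m.$$
If this is bounded away from zero, then $\ln M\le(1+o(1))\,m\ln R$. The two bounds together prove (b). ∎
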